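# Ordinal Proportional Clustering, Supermajorities, and the Plastic Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the proportionality attainable from rankings alone depends on the quota. For a single center and quota $n/2<\ell<n$, the optimal factor is exactly $1+2\lambda$, where $\lambda>1$ solves $\lambda^t=\lambda+1$ for $t=\lceil \ell/(n-\ell)\rceil$. Plurality Veto attains it for all these quotas at once. For any number of centers, we improve the factor $2+\sqrt5\approx4.236$ to $1+2\rho\approx3.649$, where $\rho$ is the plastic number, once the quota exceeds $\sqrt2$ times the Droop quota. For odd numbers of centers, and up to rounding, the new factor is optimal up to $3/2$ times the Droop quota and the old one up to $4/3$ times the Droop quota.

## 1 Introduction

In proportional clustering (Chen et al., 2019), one selects $k$ centers for $n$ agents so that no $\ell$ agents can all get much closer to a common alternative. Kellerhals and Peters (2026) treat the quota $\ell$ as a parameter. They identify the case of one center and the Droop quota with the $\beta$-plurality problem of Aronov et al. (2021), and they show that Plurality Veto achieves the factor $2+\sqrt5$ there. They also obtain this factor from rankings alone for arbitrary $k$, matching the lower bound of Kalayci et al. (2024) for the Hare quota $n/k$.

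Their bound is the same for every $\ell>n/(k+1)$. It thus leaves open whether $90\%$ of the agents can have as strong an objection to the winner as $51\%$ can. In this note, we ask how the best ordinal guarantee falls as the quota grows.

The answer involves the numbers
$$\alpha_t=1+2\lambda_t,\qquad\text{where }\lambda_t>1\text{ solves }\lambda^t=\lambda+1\quad(t\ge2).$$
Here $\lambda_2$ is the golden ratio, so $\alpha_2=2+\sqrt5$, and $\lambda_3$ is the plastic number. The sequence $\alpha_t$ decreases to $3$. For $k=1$, the optimal factor passes through this sequence one step at a time (Table 1).

| $\ell/n$ | $(\frac12,\frac23]$ | $(\frac23,\frac34]$ | $(\frac34,\frac45]$ | $(\frac45,\frac56]$ | $(\frac{t-1}t,\frac t{t+1}]$ |
|---|---|---|---|---|---|
| Previous guarantee | 4.236 | 4.236 | 4.236 | 4.236 | $\alpha_2$ |
| Optimal factor | 4.236 | 3.649 | 3.441 | 3.335 | $\alpha_t$ |

*Table 1: Ordinal guarantees for one center. The first row is due to Kellerhals and Peters (2026), and the second is Theorem 3.*

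We first show that every violation of proportionality by a factor above $3$ comes from a nested pattern in the rankings, which we call a ladder. This yields the result for one center and lower bounds for all $k$. We then exclude ladders for arbitrary $k$ by rounding a fractional stable matching of coalitions. The resulting upper bounds meet the lower bounds on an interval of quotas at each of the first two steps, except that the second interval is empty for $k\in\{2,4,6\}$.

## 2 Ordinal Proportionality and Ladders

We begin with the model and then relate its approximation factors to ladders.

### 2.1 Proportionality from rankings

We use the model of Kalayci et al. (2024). There is a set $N$ of $n$ agents and a finite set $C$ of at least $k$ candidates. Each agent $i$ reports a strict ranking $\succ_i$ of $C$, with first choice $\operatorname{top}(i)$. A pseudometric $d$ on $N\cup C$ is *consistent* if $c\succ_i c'$ implies $d(i,c)\le d(i,c')$. An *outcome* is a set $W$ of $k$ candidates. We write $d(i,W)=\min_{w\in W}d(i,w)$, and $c\succ_i W$ if $c\succ_i w$ for all $w\in W$. Quotas are integers.

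**Definition 1.** An outcome $W$ is *$\alpha$-approximately $\ell$-proportional* under $d$ if, for each $q\in C$, fewer than $\ell$ agents satisfy $\alpha\cdot d(i,q)<d(i,W)$. Let $f_\ell(W)\in[1,\infty]$ be the least $\alpha\geq1$ for which this holds under every consistent $d$. Let $\operatorname{opt}(n,k,\ell)$ be the supremum of $\min_W f_\ell(W)$ over all profiles with $n$ agents.

Thus $\operatorname{opt}(n,k,\ell)$ is the best guarantee of a deterministic ordinal rule. When distances are known, the best factor at the Droop quota lies between $2.1508$ and $1+\sqrt2$ (Cookson et al., 2026a), and it is $2$ if every agent is a candidate (Cookson et al., 2026b). We do not assume that agents are candidates.

To construct metrics, we specify positive agent–candidate distances satisfying
$$d(i,c)\le d(i,c')+d(j,c')+d(j,c)\qquad\text{for all }i,j\in N,\ c,c'\in C.\tag{1}$$
Shortest paths in the complete bipartite graph then extend these distances to a metric.

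### 2.2 Ladders

A *layered group* $T=(T_1,\dots,T_s)$ is a tuple of disjoint sets of agents, some but not all of which may be empty. We write $s(T)=s$ for its number of layers, $|T|$ for its number of members, and $b_T(i)$ for the index of the layer containing member $i$.

**Definition 2.** A layered group $T$ is a *ladder against $W$* with *target* $q\in C$ if, for all members $i,j$ with $b_T(j)\le b_T(i)$ and all $c\in C$,
$$c\succeq_j q\quad\Longrightarrow\quad c\succ_i W.$$

In particular, every ladder satisfies
$$\operatorname{top}(j)\succ_i W\qquad\text{whenever }b_T(j)\le b_T(i).\tag{2}$$

### 2.3 Connecting ladders and proportionality

The larger the improvement of a deviating group, the fewer layers are needed to arrange it into a ladder. For $t=2$, the following argument is the two-agent estimate of Kellerhals and Peters (2026).

**Lemma 1.** *Let $t\ge2$, let $d$ be consistent, and let $q\in C$. If $S=\{i:\alpha_t\, d(i,q)<d(i,W)\}$ is nonempty, then it is the member set of a ladder against $W$ with $t-1$ layers.*

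*Proof.* Write $\lambda=\lambda_t$ and $r_i=d(i,q)$. For $i,j\in S$, possibly equal, draw an arc $i\to j$ if there are $c\in C$ and $w\in W$ with $w\succeq_i c$ and $c\succeq_j q$. Each arc gives
$$d(i,W)\le d(i,c)\le d(i,q)+d(q,j)+d(j,c)\le r_i+2r_j.$$
Since $(1+2\lambda)r_i<d(i,W)$, it follows that $\lambda r_i<r_j$.

Suppose there is a walk $i_1\to\dots\to i_t$. Then
$$r_{i_1}+r_{i_2}\le\bigl(\lambda^{-(t-1)}+\lambda^{-(t-2)}\bigr)r_{i_t}=\frac{1+\lambda}{\lambda^{t-1}}\,r_{i_t}=\lambda r_{i_t}.$$
Consequently,
$$d(i_t,W)\le r_{i_t}+r_{i_1}+d(i_1,W)\le r_{i_t}+2(r_{i_1}+r_{i_2})\le\alpha_t r_{i_t},$$
contradicting $i_t\in S$.

Hence every walk has at most $t-1$ vertices, counted with repetition. Put $i$ in layer $b$ if a longest walk ending at $i$ has $b$ vertices. Every arc leads to a layer of strictly larger index. So there is no arc $i\to j$ when the layer of $j$ is at most that of $i$, which is the ladder condition for the target $q$. ∎

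For the converse, we use the biased metrics of Charikar and Ramakrishnan (2022), with geometrically growing parameters.

**Lemma 2.** *Let $T$ be a ladder against $W$ with $s$ layers and at least $\ell$ members. Then:*

1. *$f_\ell(W)\ge1+2\cdot2^{1/s}$.*
2. *If $s\ge2$ and all agents in $T_1$ rank the target first, then $f_\ell(W)\ge\alpha_s$.*

*Proof.* Let $\lambda=2^{1/s}$ in the first case and $\lambda=\lambda_s$ in the second. Let $q$ be the target, and set
$$Q_b=\{q\}\cup\{c: c\succeq_j q\text{ for some }j\in T_1\cup\dots\cup T_b\}.$$
Put $h(q)=0$. For $c\ne q$, put $h(c)=\lambda^{b-1}$ if $b$ is the first index with $c\in Q_b$, and $h(c)=\lambda^s$ if $c\notin Q_s$. Put $r_i=\lambda^{b-1}$ for $i\in T_b$, and $r_i=\lambda^s$ for nonmembers. We claim that
$$c\succeq_i c'\quad\Longrightarrow\quad h(c)\le h(c')+r_i.\tag{3}$$
This is clear for nonmembers, so let $i\in T_b$. If $c'=q$, then $c\in Q_b$ and $h(c)\le r_i$. If $c'\ne q$, then in the first case $h(c')+r_i\ge2=\lambda^s$. In the second case $Q_1=\{q\}$, so $h(c')+r_i\ge\lambda+1=\lambda^s$. As $h(c)\le\lambda^s$, this proves (3).

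Now define
$$d(i,c)=r_i+2\min\{h(c'):c\succeq_i c'\}.$$
These distances respect the rankings and are at least $r_i$. Taking $c'=c$ and using (3) gives $|d(i,c)-2h(c)|\le r_i$. Therefore
$$d(i,c)\le r_i+2h(c)\le r_i+r_j+d(j,c),$$
which implies (1).

For $i\in T_b$ we have $d(i,q)=r_i$. Agent $i$ ranks all of $Q_b$ above $W$, so every candidate she ranks weakly below a center has $h$-value at least $\lambda^b$. Thus $d(i,W)\ge(1+2\lambda)\,d(i,q)>0$ for every member $i$. ∎

Ties in the distances are inessential here. Adding to each $d(i,c)$ a term in $[\varepsilon,2\varepsilon]$ that strictly increases along $i$'s ranking preserves (1).

The two lemmas locate the worst-case factor of every outcome in every profile. Set $\alpha_1=\infty$.

**Theorem 1.** *Let $s$ be the least number of layers of a ladder against $W$ with at least $\ell$ members. Then*
$$1+2\cdot2^{1/s}\le f_\ell(W)\le\alpha_s.$$
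*If there is no such ladder, then $f_\ell(W)=3$ if some $\ell$ agents prefer a common candidate to $W$, and $f_\ell(W)=1$ otherwise.*

*Proof.* The lower bound is Lemma 2. For $s\ge2$, the upper bound follows from Lemma 1 and the minimality of $s$.

If there is no such ladder, Lemma 1 gives $f_\ell(W)\le\inf_t\alpha_t=3$. If $\ell$ agents prefer $q$ to $W$, set $d(i,c)=1$ for $c\succeq_i q$ and $d(i,c)=3$ otherwise. This satisfies (1) and shows $f_\ell(W)\ge3$. If no such $q$ exists, then $f_\ell(W)=1$, because $d(i,q)<d(i,W)$ implies $q\succ_i W$. ∎

The intervals in Theorem 1 are pairwise disjoint, since $\lambda_{s+1}^s=1+1/\lambda_{s+1}<2$. For example, every outcome with $f_\ell(W)<5$ already has $f_\ell(W)\le2+\sqrt5$. Likewise, $f_\ell(W)<1+2\sqrt2\approx3.828$ forces $f_\ell(W)\le\alpha_3\approx3.649$.

## 3 Lower Bounds from Condorcet Cycles

Disjoint copies of a small hard instance are a standard source of lower bounds in proportional clustering (Chen et al., 2019; Cookson et al., 2026a). We use Condorcet cycles of length $t+1$. For $t=2$, this extends the lower bound $2+\sqrt5$ of Kalayci et al. (2024) to a range of quotas.

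**Theorem 2.** *Let $t\ge2$. Then $\operatorname{opt}(n,k,\ell)\ge\alpha_t$ whenever*
$$n\ge\begin{cases}\frac{k+1}2\bigl(\ell+\lceil \ell/t\rceil\bigr)&\text{if $k$ is odd,}\\[2pt] \frac k2\bigl(\ell+\lceil \ell/t\rceil\bigr)+\ell&\text{if $k$ is even.}\end{cases}$$

*Proof.* A *block* consists of candidates $c_0,\dots,c_t$ and $\ell+\lceil\ell/t\rceil$ agents. Split its agents into groups $G_0,\dots,G_t$ of size at most $\lceil\ell/t\rceil$ each. Any $t$ of these groups contain at least $\ell$ agents in total. The rankings in $G_b$ begin with
$$c_b\succ c_{b-1}\succ\dots\succ c_{b-t},$$
with indices modulo $t+1$, and continue arbitrarily.

Take $\lceil k/2\rceil$ disjoint blocks. If $k$ is even, add a candidate $c^*$ and $\ell$ agents who rank it first. Any remaining agents have arbitrary rankings.

Let $W$ be an outcome. If $k$ is even and $c^*\notin W$, then these $\ell$ supporters of $c^*$, followed by $t-1$ empty layers, form a ladder with target $c^*$. Otherwise, some block contains at most one center. Rotate its indices so that $c_1,\dots,c_t\notin W$. For $1\le b\le t$, the first $b$ choices of $G_b$ are $c_b,\dots,c_1$, so $(G_1,\dots,G_t)$ is a ladder with target $c_1$. In both cases, the second part of Lemma 2 gives $f_\ell(W)\ge\alpha_t$. ∎

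## 4 Plurality Points Against Supermajorities

Plurality Veto (Kizilkaya and Kempe, 2022) can be described with tokens. Every agent puts one token on her first choice. Then, in any order, every agent removes one token from her least preferred candidate that still has one. The candidate $p$ holding the last token wins.

Let $\pi(i)$ be the agent whose token is removed by $i$. Then $\pi$ is a permutation of $N$. Since $p$ has a token at every step,
$$p\succeq_i\operatorname{top}(\pi(i))\qquad\text{for all }i\in N.\tag{4}$$
This is the matching condition of Gkatzelis et al. (2020). It gives optimal metric distortion, and also optimal percentile distortion (Kizilkaya and Kempe, 2025). We show that it is optimal against supermajorities of every size as well.

**Theorem 3.** *Let $n/2<\ell<n$ and $t=\lceil\ell/(n-\ell)\rceil$. Every Plurality Veto winner $p$ satisfies $f_\ell(\{p\})\le\alpha_t$, and $\operatorname{opt}(n,1,\ell)=\alpha_t$.*

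*Proof.* Suppose that $f_\ell(\{p\})>\alpha_t$. By Lemma 1, there is a ladder $T=(T_1,\dots,T_{t-1})$ against $\{p\}$ with $|T|\ge\ell$. By (2) and (4), $\pi$ sends each member to a nonmember or to a layer of strictly larger index. For each $b$, it therefore maps $T_b\cup\dots\cup T_{t-1}$ injectively into the union of $T_{b+1}\cup\dots\cup T_{t-1}$ and the nonmembers. Hence $|T_b|\le n-|T|\le n-\ell$. Summing over the layers gives
$$|T|\le(t-1)(n-\ell)<\ell,$$
a contradiction.

For the lower bound, $t\ge\ell/(n-\ell)$ implies $n\ge\ell+\lceil\ell/t\rceil$, so Theorem 2 applies. ∎

At $\ell=n$ the factor is $1$, since $p$ is some agent's first choice. At $\ell=\lfloor n/2\rfloor+1$ and $n\ge5$ we have $t=2$, so the value $\beta=\sqrt5-2$ of Kellerhals and Peters (2026) is optimal in this model.

## 5 Proportional Clusterings Beyond the Droop Quota

For general $k$, Kellerhals and Peters (2026) derive their bound from rank-JR. This axiom requires that, whenever $\ell$ agents share a candidate among their first $r$ choices, one of them has a center among her first $r$ choices.

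Rank-JR does not suffice for our purposes. Take $m$ agents with $q\succ p\succ c$, another $m$ with $c\succ q\succ p$, and one with $p\succ c\succ q$. No candidate is the first choice of a majority, and a majority ranks $p$ first or second. Thus $\{p\}$ satisfies rank-JR at the Droop quota. Yet the first two groups form a ladder with target $q$, so $f_{n-1}(\{p\})\ge2+\sqrt5$ by Lemma 2.

For much larger quotas, results on undominated committees give $\operatorname{opt}(n,k,\ell)=1$ once $\ell\ge4.92\,n/k$ (Song et al., 2026; see also Colinot and Newman, 2026, Theorem 5). Our interest is in quotas close to the Droop quota, where Theorem 2 rules this out.

### 5.1 Rounding fractional matchings of layered groups

Cookson et al. (2026b) introduced the approach of obtaining a fractional clustering from Scarf's theorem and rounding it. Their rounding sorts the agents by radii, which rankings do not reveal. We instead work with fractional matchings of layered groups.

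Let $\mathcal L$ be a finite family of layered groups. A *fractional matching* is a vector $x\in\mathbb R_{\ge0}^{\mathcal L}$ with $\sum_{T\ni i}x_T\le1$ for every agent $i$. We call $i$ *saturated* if equality holds. Agent $j$ *covers* agent $i$ if both belong to some $T$ with $x_T>0$ and $b_T(j)\le b_T(i)$. A *cover* is a set $V\subseteq N$ such that every saturated agent is covered by a member of $V$. We write $x(\mathcal F)=\sum_{T\in\mathcal F}x_T$.

The next lemma finds small covers. Its proof sums the effects of single deletions on a potential, as in the analysis of Proportional Approval Voting by Aziz et al. (2017).

**Lemma 3.** *Let $x$ be a fractional matching.*

1. *There is a cover of size at most $\sum_{T}\frac{s(T)+1}2\,x_T$.*
2. *If $\mathcal L=\mathcal L_1\cup\mathcal L_2$, where the groups in $\mathcal L_s$ have $s$ layers, then there is a cover of size at most $x(\mathcal L_1)+\sqrt2\,x(\mathcal L_2)$.*

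*Proof.* Discard all groups of weight zero. Call a sequence of saturated agents *free* if no entry is covered by an earlier one. Subsequences of free sequences are free. Saturated agents cover themselves, so free sequences have no repetitions and there are finitely many of them.

For a free sequence $V$, let $L_T(V)$ be the set of indices of the layers of $T$ that contain an entry of $V$. No layer contains two entries, and every entry is saturated. Hence
$$|V|=\sum_T x_T\,|L_T(V)|.\tag{5}$$

*Part 1.* If $L_T(V)\neq\emptyset$, a *hole* of $T$ is an index $b\notin L_T(V)$ with $\min L_T(V)<b\le s(T)$. Otherwise $T$ has no holes. Let $\Phi(V)$ be the total number of holes, where those of $T$ have weight $x_T$. Choose a free sequence $V$ that maximizes $\Phi$ and, subject to this, is longest.

Suppose some saturated agent is not covered by $V$. Appending her keeps the sequence free and adds a new minimum to $L_T(V)$ for every $T$ containing her. This destroys no hole, contradicting the choice of $V$. So $V$ is a cover.

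Now consider deleting a single entry of $V$. Fix $T$ with $m=|L_T(V)|\ge1$. Deleting any one of the $m-1$ entries in a nonminimal occupied layer of $T$ adds one hole to $T$. Deleting the entry in the minimal occupied layer destroys at most $s(T)-m$ holes, as there are no more than that. Summed over all single deletions, the change in the number of holes of $T$ is therefore at least $2m-s(T)-1$. This also holds for $m=0$. By maximality,
$$0\ge\sum_{v\in V}\bigl(\Phi(V-v)-\Phi(V)\bigr)\ge\sum_T x_T\bigl(2|L_T(V)|-s(T)-1\bigr).$$
Together with (5), this proves Part 1.

*Part 2.* For an agent $v$, define the disjoint families
$$A_v=\{T\in\mathcal L_2:v\in T_1\},\qquad B_v=\{T\in\mathcal L_2:v\in T_2\}.$$
Let $A(V)$ and $B(V)$ be their unions over $v\in V$. If $v$ is not covered by $V$, then
$$A_v\cap A(V)=\emptyset\qquad\text{and}\qquad B_v\cap\bigl(A(V)\cup B(V)\bigr)=\emptyset.\tag{6}$$
By (5), it suffices to find a free sequence $V$ that is a cover and satisfies
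$$x(A(V))+x(B(V))\le\sqrt2\,x(\mathcal L_2).$$
We build it in two phases.

In the first phase, start with an empty sequence $U$ and maintain $E=\mathcal L_2\setminus(A(U)\cup B(U))$. While some saturated agent $v$ not covered by $U$ satisfies
$$x(A_v\cap E)>\sqrt2\,x(B_v),$$
append her to $U$. By (6) we have $B_v\subseteq E$ before this step, so $x(E)$ drops by at least $(1+\sqrt2)\,x(B_v)$. Fix the final $U$ and $E$, and put $F=\mathcal L_2\setminus E$. Then
$$x(B(U))\le\frac{x(F)}{1+\sqrt2}=(\sqrt2-1)\,x(F).\tag{7}$$

In the second phase, write $A'_v=A_v\cap E$ and $A'(Y)=A(Y)\cap E$. Among all sequences $Y$ for which the concatenation $UY$ is free, choose one that maximizes
$$\Psi(Y)=x\bigl(A'(Y)\setminus B(Y)\bigr)$$
and, subject to this, is longest. By (6), appending an uncovered saturated agent cannot decrease $\Psi$. Hence $V=UY$ is a cover.

Set $a=x(A'(Y))$, $b=x(B(Y))$, and $z=x(A'(Y)\cap B(Y))$. By (6), the families $A'_v$ for $v\in Y$ are pairwise disjoint, and so are the families $B_v$. Thus, for each $v\in Y$,
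$$0\ge\Psi(Y-v)-\Psi(Y)=x\bigl(B_v\cap A'(Y)\bigr)-x\bigl(A'_v\setminus B(Y)\bigr).$$
Summing over $v$ gives $z\le a-z$. Both $A'(Y)$ and $B(Y)$ lie in $E$, so
$$x(E)\ge a+b-z\ge \tfrac a2+b.$$
No entry of $Y$ was eligible when the first phase stopped, so $a\le\sqrt2\,b$. This is equivalent to $a+b\le\sqrt2\,(\frac a2+b)$, and hence $a+b\le\sqrt2\,x(E)$.

Finally, $A(V)\subseteq F\cup A'(Y)$. Using (7), we obtain
$$x(A(V))+x(B(V))\le x(F)+a+x(B(U))+b\le\sqrt2\,x(F)+\sqrt2\,x(E)=\sqrt2\,x(\mathcal L_2).\qquad∎$$

### 5.2 Excluding ladders

We use the following consequence of the lemma of Scarf (1967), due to Aharoni and Fleiner (2003). Consider a finite hypergraph with nonempty, possibly parallel edges, in which each vertex strictly ranks the edges containing it. Then there is a fractional matching $x$ that is *stable*: every edge $T$ contains a saturated vertex that ranks all its edges of positive weight at least as high as $T$.

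**Theorem 4.** *For every profile and every $k$, the following hold.*

1. *There is an outcome $W$ with $f_\ell(W)\le\alpha_t$ for all $t\ge2$ and all $\ell>\frac t2\cdot\frac n{k+1}$.*
2. *There is an outcome $W$ with $f_\ell(W)\le2+\sqrt5$ for all $\ell>\frac n{k+1}$, and $f_\ell(W)\le\alpha_3$ for all $\ell>\sqrt2\cdot\frac n{k+1}$.*

*Proof.* For Part 1, put $g_s=(s+1)/2$ for all $s\ge1$. For Part 2, put $g_1=1$ and $g_2=\sqrt2$, and consider only groups with one or two layers. Let $\mathcal L$ consist of all layered groups $T$ with
$$|T|>g_{s(T)}\cdot\frac n{k+1}.$$
This family is finite because $|T|\le n$, and it contains the one-layer group $(N)$. By Lemma 1, it suffices to find an outcome against which no $T\in\mathcal L$ is a ladder.

For a member $i$ of $T$, let $\theta_i(T)$ be her least preferred candidate in $\{\operatorname{top}(j):b_T(j)\le b_T(i)\}$. Let $i$ rank the groups containing her by how much she likes $\theta_i(T)$, breaking ties arbitrarily. Take a stable fractional matching $x$. It is nonzero, since some agent is saturated. Lemma 3 gives a cover $V$ with
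$$|V|\le\sum_T g_{s(T)}x_T<\frac{k+1}n\sum_T|T|\,x_T\le k+1.$$
Thus $|V|\le k$. Let $W$ be any outcome containing $\operatorname{top}(j)$ for all $j\in V$.

Consider $T\in\mathcal L$, and let $i$ be the saturated member given by stability. Some $j\in V$ covers $i$ through a group $T'$ of positive weight. Then
$$\operatorname{top}(j)\succeq_i\theta_i(T')\succeq_i\theta_i(T).$$
If $T$ were a ladder against $W$, then (2) would give $\theta_i(T)\succ_i W$. This is impossible, as $\operatorname{top}(j)\in W$. ∎

Both outcomes depend on the rankings only. Combining the second with Theorem 2 for $t=2$ and $t=3$ gives exact values.

**Corollary 1.** *Write $\ell=\gamma\cdot\frac n{k+1}$, and suppose that $6$ divides $\ell$. For odd $k$,*
$$\operatorname{opt}(n,k,\ell)=\begin{cases}2+\sqrt5&\text{if }1<\gamma\le\frac43,\\[2pt] 1+2\lambda_3\approx3.649&\text{if }\sqrt2<\gamma\le\frac32.\end{cases}$$
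*For even $k$, the same holds with $\frac43$ replaced by $\frac{4k+4}{3k+4}$ and $\frac32$ replaced by $\frac{3k+3}{2k+3}$.*

## 6 Conclusion

The constant $2+\sqrt5$ is the first in a sequence of optimal ordinal guarantees, indexed by the number of layers of a ladder. For one center we determined the whole sequence, and Plurality Veto attains each term without knowing the quota.

For several centers, three questions remain. First, for odd $k\ge3$, our bounds place the transition from $\alpha_2$ to $\alpha_3$ between $4/3$ and $\sqrt2$ times the Droop quota. Does it occur at $4/3$, as it does for $k=1$? Second, the lower bounds of Theorem 2 end at twice the Droop quota. Is the factor $3$ always attainable from there on? Third, the proof of Theorem 4 applies Scarf's lemma to exponentially many groups and gives no efficient algorithm. Can such outcomes be found in polynomial time?

## References

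- R. Aharoni and T. Fleiner. On a lemma of Scarf. *Journal of Combinatorial Theory, Series B*, 87(1):72–80, 2003.
- B. Aronov, M. de Berg, J. Gudmundsson, and M. Horton. On β-plurality points in spatial voting games. *ACM Transactions on Algorithms*, 17(3):24, 2021.
- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 48(2):461–485, 2017.
- M. Charikar and P. Ramakrishnan. Metric distortion bounds for randomized social choice. *SODA*, 2022.
- X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. *ICML*, 2019.
- P. Colinot and A. Newman. Elections, fractional dichromatic number and domination in tournaments and digraphs. arXiv:2609.35186, 2026.
- B. Cookson, E. Deltl, and Y. Oh. Improved lower bounds for proportionally fair clustering. arXiv:2606.07285, 2026a.
- B. Cookson, E. Deltl, and Y. Oh. Optimally selecting representative agents from a metric space. arXiv:2608.29097, 2026b.
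- V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. *FOCS*, 2020.
- Y. H. Kalayci, D. Kempe, and V. Kher. Proportional representation in metric spaces and low-distortion committee selection. *AAAI*, 2024.
- L. Kellerhals and J. Peters. Proportional clustering, the β-plurality problem, and metric distortion. *Operations Research Letters*, 67:107460, 2026. arXiv:2502.10068.
- F. E. Kizilkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. *IJCAI*, 2022.
- F. E. Kizilkaya and D. Kempe. $k$-Approval Veto: A spectrum of voting rules balancing metric distortion and minority protection. arXiv:2507.17981, 2025.
- H. E. Scarf. The core of an N person game. *Econometrica*, 35(1):50–69, 1967.
- H. Song, T. Nguyen, and Y.-S. Lin. A few good choices. *SODA*, 2026.
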